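# On the Cost of Choosing Smoothing Rates in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability estimation by exponential smoothing requires a choice of smoothing rates. We determine, for a binary alphabet, how much extra code length is needed to match the rates that turn out best for a sequence of length $n$. For a fixed rate bounded away from $1$ the cost is bounded independently of $n$, although every mixture over the rates loses $\frac12\ln n-O(1)$. For an unrestricted fixed rate the cost is $\frac14\ln n+c+o(1)$, half the usual price of a parameter, and we identify $c$. For an arbitrary non-decreasing sequence of rates the cost is $\Theta(n^{1/5})$ in the worst case and $\Theta(n^{1/6})$ in expectation.

## 1 Introduction

**Background.** Exponential smoothing is the basic probability estimator of PAQ and many other compressors. After each letter it keeps a fraction $\alpha_t$ of its prediction and moves the remaining mass to the letter just seen. Mattern [8] analyzed three choices of these smoothing rates: a fixed rate and two increasing sequences. He tuned them for the worst case, but a given input may be served far better by other rates. We therefore let exponential smoothing itself be the competitor. *How much does a sequential model lose by not knowing the best smoothing rates in advance?*

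**Previous Work.** The bounds of [8] have order $s\sqrt n$ and refer to piecewise stationary models with $s$ segments. They were extended to larger alphabets, with an extra factor $\sqrt{\log n}$, in [9]. Neither paper competes with the best rates.

The usual way to learn a forgetting parameter is to aggregate over a grid of values. This has been done for switching rates [10] and for discount factors in regression [6, 16]. The usual benchmark is Rissanen's formula [13], by which one parameter of a regular family costs $\frac12\ln n+O(1)$. Takeuchi and Barron [15] show that mixtures over a non-exponential family miss the optimal constant term. They repair this by enlarging the family with derivatives of the likelihood, an idea related to our first construction. For monotone classes the familiar order is $n^{1/3}$, as for monotone sequences of Bernoulli probabilities bounded away from $0$ and $1$ [3, Chapter 9]. We know of no earlier determination of the minimax redundancy of a class of exponential smoothers.

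An exponential smoother that is fed with samples from its own predictions is a linear learning model in the sense of Bush and Mosteller [2]. Norman [11, 12] studied the absorption and the diffusion limits of such models. Absorption explains why our answers differ from the benchmarks.

**Our Contribution.** We prove the following values of the minimax redundancy. All rates lie in $[\frac12,1)$. In the first two rows the initial probability $p$ is given, $H$ is the binary entropy, and $\tau$ is the absorption time of a Wright–Fisher diffusion.

| Competing rates | Redundancy in nats |
|---|---|
| fixed, $\alpha\le1-\varepsilon_0$ | at most $\ln\big(1+4\sqrt{H(p)/\varepsilon_0}\big)$, for all $n$ |
| fixed, unrestricted | $\frac14\ln n+\ln\big(\frac2{\sqrt\pi}E\tau^{1/4}\big)+o(1)$ |
| non-decreasing, worst case | $\Theta(n^{1/5})$ |
| non-decreasing, in expectation | $\Theta(n^{1/6})$ |

Section 3 treats fixed rates. It also shows that no mixture or two-part code over the rates can improve on $\frac12\ln n-O(1)$. Section 4 treats varying rates, and Section 5 lists the questions that remain.

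## 2 Preliminaries

**Sequences and Code Length.** We write $x_{1:n}$ for a bit sequence and $\phi$ for the empty sequence. Code lengths are in nats, and $H(q)=-q\ln q-(1-q)\ln(1-q)$. The letter $C$ denotes an absolute constant whose value may change between occurrences. The symbols $o_P$ and $O_P$ denote orders in probability.

**Models and Exponential Smoothing.** We identify a sequential model with the probability $Q(x_{1:n})$ that it assigns to each sequence. It is convenient to replace the rate $\alpha_t$ by the *step size* $\varepsilon_t=1-\alpha_t$.

**Definition 2.1.** *For $0<p<1$ and step sizes $\varepsilon_t\in(0,\frac12]$, the model $P_{\varepsilon,p}$ predicts $x_t=1$ with probability $p_t$, where*
$$p_1=p,\qquad p_{t+1}=p_t+\varepsilon_t\xi_t,\qquad \xi_t:=x_t-p_t .$$
*The class $\mathcal F_p$ consists of the models with initial probability $p$ and a constant step size. The class $\mathcal M$ consists of the models with any initial probability and non-increasing step sizes.*

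We write $P_\varepsilon$ when $p$ is understood, and we put $v_t:=p_t(1-p_t)$.

**Redundancy.** The worst-case and the expected minimax redundancy of a class $\mathcal C$ are
$$R_n(\mathcal C)=\inf_Q\max_{x_{1:n}}\sup_{P\in\mathcal C}\ln\frac{P(x_{1:n})}{Q(x_{1:n})},\qquad \bar R_n(\mathcal C)=\inf_Q\sup_{P\in\mathcal C}E_P\ln\frac{P(x_{1:n})}{Q(x_{1:n})}.$$
By Shtarkov's theorem [14], the first infimum is attained by normalizing $\sup_PP(x_{1:n})$. Hence, for any $P_i\in\mathcal C$ and any disjoint events $A_i$,
$$e^{R_n(\mathcal C)}=\sum_{x_{1:n}}\sup_{P\in\mathcal C}P(x_{1:n})\ \ge\ \sum_iP_i(A_i).\tag{1}$$
For any prior on $\mathcal C$, the mutual information between the model and the sequence is a lower bound on $\bar R_n(\mathcal C)$ [4].

**Exponential Smoothing as a Source.** Formula (1) lets us study individual sequences by sampling from $P_\varepsilon$. Let $E_t$ be the expectation under $P_\varepsilon$ given $x_{1:t-1}$. Then $E_t\xi_t=0$ and $E_t\xi_t^2=v_t$, so $p_t$ is a martingale. Checking both values of $x_t$ gives
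$$v_{t+1}=(1-\varepsilon_t)(v_t+\varepsilon_t\xi_t^2),\qquad E_tv_{t+1}=(1-\varepsilon_t^2)v_t,\tag{2}$$
and, with $\nu_t:=\varepsilon_t+(1-\varepsilon_t)^2v_t$,
$$\rho_t:=E_t\frac{\xi_t^2}{v_t+\varepsilon_t\xi_t^2}=\frac{(1+\varepsilon_t)v_t}{\nu_t}\le1,\qquad E_t\frac{\xi_t}{v_t+\varepsilon_t\xi_t^2}=\frac{\varepsilon_t(2p_t-1)}{\nu_t}.\tag{3}$$
Every $q$ between $p_t$ and $p_{t+1}$ satisfies $q(1-q)\le v_t+\varepsilon_t\xi_t^2$. Since $H''(q)=-1/(q(1-q))$, Taylor's formula yields
$$H(p_t)-E_tH(p_{t+1})\ge\tfrac12\varepsilon_t^2\rho_t.\tag{4}$$

## 3 Redundancy Analysis for a Fixed Smoothing Rate

**First Main Result.** We start with the range of rates that an implementation would offer.

**Theorem 3.1.** *For all $p\in(0,1)$ and $\varepsilon_0\in(0,\frac12)$ there is a sequential model $Q$ such that, for every $n$ and every $x_{1:n}$,*
$$\max_{\varepsilon_0\le\varepsilon\le1/2}\ \ln\frac{P_\varepsilon(x_{1:n})}{Q(x_{1:n})}\le\ln\Big(1+4\sqrt{H(p)/\varepsilon_0}\Big).$$

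For example, fewer than six bits suffice to match every fixed rate in $[\frac12,\frac{255}{256}]$ on inputs of any length. This holds even though two rates can differ by $\Omega(n)$ in code length. The reason is that the source $P_\varepsilon$ settles on one letter after about $\varepsilon^{-2}$ steps. A long input that keeps changing is thus improbable under every rate, and $Q$ can use the probability that the smoothers waste.

For a constant step size let $\dot p_t=\partial p_t/\partial\varepsilon$, so that $\dot p_1=0$ and $\dot p_{t+1}=(1-\varepsilon)\dot p_t+\xi_t$. Define
$$D_t:=\frac{\partial}{\partial\varepsilon}\ln P_\varepsilon(x_{1:t})=\sum_{j\le t}\frac{\dot p_j\xi_j}{v_j},\qquad G_t:=\frac{\dot p_t^2}{v_t}.$$
Then $D_t$ is a martingale and $E_tD_t^2=D_{t-1}^2+G_t$. The next lemma bounds the Fisher information $ED_n^2$.

**Lemma 3.2.** *We have $E_tG_{t+1}\le(1-\frac\varepsilon2)G_t+4\rho_t$. Consequently, for $k\le n$,*
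$$E_k\sum_{k\le t\le n}G_t\le\frac2\varepsilon G_k+\frac8\varepsilon\min\Big\{n,\frac{2H(p_k)}{\varepsilon^2}\Big\}.\tag{5}$$

**Proof.** By (2) and (3),
$$E_tG_{t+1}=(1-\varepsilon)(1-\varepsilon\rho_t)G_t+\frac{2\varepsilon(2p_t-1)\dot p_t}{\nu_t}+\frac{\rho_t}{1-\varepsilon}.\tag{6}$$
Since $\nu_t\ge\varepsilon$, the middle term is at most $\frac\varepsilon2G_t+2\varepsilon v_t/\nu_t^2\le\frac\varepsilon2G_t+2\rho_t$. The last term is at most $2\rho_t$. This proves the first claim. For (5), sum it over $t$ and use either $\rho_t\le1$ or (4). ∎

**Proof of Theorem 3.1.** By Lemma 3.2 and (4),
$$\Phi_t:=D_t^2+\frac2\varepsilon G_{t+1}+\frac{16}{\varepsilon^3}H(p_{t+1})$$
is a supermartingale under $P_\varepsilon$. By concavity, so is $\sqrt{\Phi_t}$. Hence
$$W(x_{1:t}):=\frac12\Big[P_{\varepsilon_0}(x_{1:t})+P_{1/2}(x_{1:t})+\int_{\varepsilon_0}^{1/2}P_\varepsilon(x_{1:t})\sqrt{\Phi_t}\,d\varepsilon\Big]$$
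satisfies $W(x0)+W(x1)\le W(x)$. Let $Q$ predict the letter after $x$ in the proportion $W(x0):W(x1)$. Then $Q(x)\ge W(x)/W(\phi)$, and $W(\phi)\le1+4\sqrt{H(p)/\varepsilon_0}$.

Every smooth function $f$ satisfies
$$\max_{[a,b]}f\le\frac12\Big[f(a)+f(b)+\int_a^b|f'|\Big].\tag{7}$$
As $|\partial P_\varepsilon/\partial\varepsilon|=P_\varepsilon|D_t|\le P_\varepsilon\sqrt{\Phi_t}$, we get $W(x)\ge\max_\varepsilon P_\varepsilon(x)$. ∎

**Mixtures.** Averaging over the rates cannot give such a bound. The following result also covers two-part codes, because by Kraft's inequality each of them is dominated by a mixture.

**Theorem 3.3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every $n$ and every probability measure $\mu$ on $(0,\frac12]$, some $x=x_{1:n}$ satisfies*
$$\ln\frac{\max_{\varepsilon_0\le\varepsilon\le1/2}P_\varepsilon(x)}{\int P_\varepsilon(x)\,d\mu(\varepsilon)}\ge\frac12\ln n-O(1),$$
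*where the constant depends only on $p$.*

**Proof.** We may assume that $n$ is large. Parametrize the models by $u=-\ln(1-\varepsilon)\in(0,\ln2]$. For a large constant $r$ put
$$y=(0^r1^r)^{\lfloor n/(4r)\rfloor},\qquad x^{(m)}=y\,0^m1^{n-|y|-m}\quad\text{for }\tfrac n8\le m\le\tfrac n4.$$
Let $g(u)=-\ln P_\varepsilon(y)$ and $\mathcal U=[\frac1{16r},\ln2]$.

*Code lengths.* Letter number $i+1$ of a run has probability at least $1-e^{-iu}$. So all letters of a run but the first cost at most $\int_0^\infty-\ln(1-e^{-zu})\,dz=\pi^2/(6u)$ in total, as in [8, Lemma 4.1]. Except in the first two runs, the letter that follows a run of length $l$ has probability between $\varepsilon e^{-lu}$ and $e^{-lu}$. Therefore
$$-\ln P_\varepsilon(x^{(m)})=g(u)+mu+O(1)\quad\text{uniformly for }u\in\mathcal U.$$
The same estimates give $g(u)+mu\le Cn/\sqrt r$ at $u=r^{-1/2}$. Fix $r$ so that this is at most $n/32$.

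*The best rate is interior.* For $u\ge\frac12$ we have $mu\ge n/16$. For $u\le\frac1{8r}$ the prediction moves by at most $\frac14$ within a period $0^r1^r$. The period then has probability at most $(3/4)^{2r}$, so $g(u)\ge n/16$. Hence, for real $m\in[\frac n8,\frac n4]$, the minimum
$$\varphi(m):=\min_{u\in\mathcal U}\,(g(u)+mu)\le n/32$$
is attained at a point $u_m\in[\frac1{8r},\frac12]$, where $g'(u_m)=-m$.

*Each rate serves few sequences.* On $\mathcal U$ the probabilities of the letters of $y$ are bounded away from $0$, and their first two derivatives are bounded. So $g''\le Bn$ for a constant $B\ge2r$. For $|s|\le n/8$, evaluation at $u_m-s/(Bn)\in\mathcal U$ gives
$$\varphi(m+s)\le\varphi(m)+su_m-\frac{s^2}{2Bn}.$$
For each $u\in\mathcal U$ the non-negative function $m\mapsto g(u)+mu-\varphi(m)$ is therefore strongly convex. It is at least $(m-m_0)^2/(2Bn)$, where $m_0$ is its minimizer. Summing over the integers $m$ we obtain
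$$\sum_mP_\varepsilon(x^{(m)})\,e^{\varphi(m)}=O(\sqrt n).$$
This also holds for $u\notin\mathcal U$, where each term is at most $e^{-n/32}$. After integration against $\mu$, one of the roughly $n/8$ terms is $O(n^{-1/2})$. Since the best $u\in\mathcal U$ gives $x^{(m)}$ probability $e^{-\varphi(m)+O(1)}$, the claim follows with $\varepsilon_0=1-e^{-1/(16r)}$. ∎

**Second Main Result.** We now admit all fixed rates. Let $\tau$ be the time at which the Wright–Fisher diffusion $dX=\sqrt{X(1-X)}\,dB$, started at $p$, reaches $\{0,1\}$. It is classical that $E\tau=2H(p)$.

**Theorem 3.4.** *For every $p\in(0,1)$,*
$$R_n(\mathcal F_p)=\frac14\ln n+\ln\Big(\frac2{\sqrt\pi}\,E\tau^{1/4}\Big)+o(1).$$

The proof shows that the sum in (1) is dominated by step sizes of order $n^{-1/2}$, which can be told apart at resolution $n^{-3/4}$. This is the same order of step size that [8] obtains by tuning against piecewise stationary models.

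We need three lemmas. The first compares nearby models. Since $P_\varepsilon(x)$ is a polynomial in the step sizes, we may perturb them by complex numbers, which Section 4 will use. Let $d_t$ be the change in $p_t$ when each $\varepsilon_t$ is replaced by $\varepsilon_t+\Delta_t$. Then $d_1=0$ and
$$d_{t+1}=(1-\varepsilon_t-\Delta_t)d_t+\Delta_t\xi_t,\qquad \frac{P_{\varepsilon+\Delta}}{P_\varepsilon}=\prod_t(1+Z_t),\qquad Z_t:=\frac{d_t\xi_t}{v_t}.\tag{8}$$
We have $E_tZ_t=0$ and $E_t|Z_t|^2=Y_t:=|d_t|^2/v_t$.

**Lemma 3.5.** *Let $a\le\frac14$ and $\eta\le\frac1{256}$. If $\varepsilon_t\in[a,2a]$ and $|\Delta_t|\le\eta a$ for all $t$, then*
$$\kappa_t:=\frac{|1-\varepsilon_t-\Delta_t|^2}{1-\varepsilon_t}\le1-\frac a2\qquad\text{and}\qquad E_t|Z_t|^{64}\le C\eta^{64}.$$

**Proof.** The first claim follows from $\kappa_t\le1-\varepsilon_t+2\eta a+2\eta^2a^2$.

Put $x_0=p$, $\varepsilon_0=1$ and $\Delta_0=0$. Then $p_t=\sum_{0\le j<t}w_jx_j$, where the weights $w_j=\varepsilon_j\prod_{j<i<t}(1-\varepsilon_i)$ sum to $1$. So do the perturbed weights $\tilde w_j$. If $x_t=1$, then $Z_t$ is the average of $\tilde w_j/w_j-1$ with weights $w_jx_j/p_t$. If $x_t=0$, the weights are $w_j(1-x_j)/(1-p_t)$. Jensen's inequality gives
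$$E_t|Z_t|^{64}\le\sum_jw_j\,|\tilde w_j/w_j-1|^{64}.$$
With $k=t-1-j$ and $s=\eta(1+2ak)$ we have $|\tilde w_j/w_j-1|\le se^s$ and $e^{64s}\le2e^{ak/2}$. Moreover $w_j\le2ae^{-ak}$ for $j\ge1$, and $w_j\le e^{-ak}$ for $j=0$. Summing over $k$ proves the second claim. ∎

The second lemma shows that least squares distinguishes constant step sizes. For $L$ letters and a given initial probability, let $V(\varepsilon)=\sum_{t\le L}\xi_t^2$, computed with step size $\varepsilon$.

**Lemma 3.6.** *Let $\varepsilon$ and $\varepsilon'=\varepsilon+\Delta$ be distinct step sizes in $[a,Ba]$, and let $0<\theta\le1$. Then*
$$P_\varepsilon\big(V(\varepsilon')\le V(\varepsilon)\text{ and }V(\varepsilon)\ge\theta L\big)\le\frac{10B^2a}{\theta^2L\Delta^2}.$$

**Proof.** By (8), $Ed_t^2\le\Delta^2/(4a)$. So $N:=\sum_{t\le L}d_t\xi_t$ satisfies $EN^2\le L\Delta^2/(16a)$. Squaring the recursion in (8) and summing gives
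$$d_{L+1}^2+(2\varepsilon'-\varepsilon'^2)\sum_{t\le L}d_t^2=2(1-\varepsilon')\Delta N+\Delta^2V(\varepsilon).$$
The inequality $V(\varepsilon')\le V(\varepsilon)$ means $\sum_{t\le L}d_t^2\le2N$. On the event in question we thus have $\Delta^2\theta L\le d_{L+1}^2+6BaN$. One of the two terms is at least $\Delta^2\theta L/2$. By the inequalities of Markov and Chebyshev this has probability at most $1/(2a\theta L)+9B^2a/(\theta^2L\Delta^2)$. Now use $|\Delta|\le Ba$. ∎

The third lemma establishes local asymptotic mixed normality in the sense of [7].

**Lemma 3.7.** *Let $\varepsilon\sqrt n\to\gamma\in(0,\infty)$ and $\sigma=n^{-3/4}$. Put $S_n=\sigma D_n$ and $I_n=\sigma^2\sum_{t\le n}G_t$. Under $P_\varepsilon$,*
$$(S_n,I_n)\Rightarrow(\sqrt{J_\gamma}\,\zeta,\ J_\gamma),\qquad J_\gamma:=\frac{\min\{1,\tau/\gamma^2\}}{2\gamma},$$
*where $\zeta$ is standard normal and independent of $\tau$. For each fixed real $u$,*
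$$\ln(P_{\varepsilon+u\sigma}/P_\varepsilon)=uS_n-\tfrac12u^2I_n+o_P(1).$$

**Proof.** Fix $0<\delta<v_1$ and let $T$ be the first $t$ with $v_t\le\delta$. By (2), $v_T\ge\delta/2$. Implied constants may depend on $\gamma$, $\delta$ and $u$.

*Information before $T$.* From $\dot p_t=\sum_{j<t}(1-\varepsilon)^{t-1-j}\xi_j$ we get $|\dot p_t|\le1/\varepsilon$ and $E\dot p_t^2\le1/\varepsilon$. Azuma's inequality gives $E\max_{t\le n+1}\dot p_t^2=O(\sqrt n\ln n)$. For $t<T$ we have $\rho_t=1+O(\varepsilon)$. So (6) and the recursions for $\dot p_t$ and $v_t$ give
$$E_tG_{t+1}-G_t=1-2\varepsilon G_t+O(\varepsilon+\varepsilon|\dot p_t|),\qquad |G_{t+1}-G_t|=O(1+|\dot p_t|).$$
Sum over $t$ and apply Doob's inequality to the martingale with increments $G_{t+1}-E_tG_{t+1}$. The result is
$$\max_{k\le\min\{T,n+1\}}\Big|2\varepsilon\sum_{t<k}G_t-k\Big|=O_P(n^{3/4}).\tag{9}$$

*Diffusion limit.* Consider the martingale $(p_k,\sigma D_{k-1})$ for $k\le\min\{T,n+1\}$. Its jumps are $O(n^{-1/4})$. The predictable variations of its coordinates are $\varepsilon^2\sum_{t<k}v_t$ and $\sigma^2\sum_{t<k}G_t$. By (9), the latter is $k/(2\gamma n)+o_P(1)$ uniformly in $k$. The predictable covariation is
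$$\sigma\varepsilon\sum_{t<k}\dot p_t=\sigma\Big(\frac{p_k-p}{\varepsilon}-\dot p_k\Big)=O(n^{-1/4}).$$
Put $A(y)=\operatorname{diag}\big(\gamma^2\max\{y_1(1-y_1),\delta\},\,1/(2\gamma)\big)$. Continue the martingale beyond its last index by steps $\pm\sqrt{A_{ii}(y)/n}$ with independent fair signs, where $y$ is the current position. Rescale time by $1/n$.

We apply the diffusion approximation theorem [5, Chapter 7, Theorem 4.1]. It says that martingales with a fixed starting point converge weakly to the driftless diffusion with continuous covariance matrix $A$ under three conditions:

- The martingale problem for $A$ is well posed.
- The jumps of the martingales and of their predictable covariation matrices vanish uniformly.
- These matrices differ from the time integral of $A$ along the path by $o_P(1)$, locally uniformly in time.

The first condition holds because $A^{1/2}$ is Lipschitz, and we have checked the other two.

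The limit has independent coordinates. Its first coordinate is non-degenerate, so the exit time from $\{y_1(1-y_1)>\delta\}$ is almost surely a continuous function of the path. Hence the first claim holds for the sums restricted to $t<T$, with $\tau$ replaced by the first time $\tau_\delta$ at which $X(1-X)\le\delta$.

*Information after $T$.* By (5),
$$\sigma^2E\sum_{T\le t\le n}G_t\le o(1)+16H(2\delta)/\gamma^3 .$$
This bounds both the mean of the omitted part of $I_n$ and the variance of the omitted part of $S_n$. Letting $\delta\to0$, so that $\tau_\delta\uparrow\tau$, proves the first claim.

*Likelihood ratio.* Use (8) with $\Delta=u\sigma$, and Lemma 3.5 with $a=\varepsilon$ and $\eta=O(n^{-1/4})$. The remainder $e_t=d_t-\Delta\dot p_t$ obeys $e_{t+1}=(1-\varepsilon-\Delta)e_t-\Delta^2\dot p_t$. Since $v_{t+1}\ge(1-\varepsilon)v_t$,
$$\frac{|e_{t+1}|}{\sqrt{v_{t+1}}}\le\Big(1-\frac\varepsilon4\Big)\frac{|e_t|}{\sqrt{v_t}}+2\Delta^2\sqrt{G_t}.$$
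Minkowski's inequality gives $\sum_te_t^2/v_t\le64\Delta^4\varepsilon^{-2}\sum_tG_t$. By (5) this has mean $O(n^{-1/2})$. Thus
$$\sum_tZ_t=uS_n+o_P(1),\qquad\sum_tY_t=u^2I_n+o_P(1),\qquad\sum_tEZ_t^2=O(1).$$
Lemma 3.5 gives $\sum_tE|Z_t|^{64}\to0$. By Hölder's inequality, $\sum_tE|Z_t|^3$ and $\sum_tEZ_t^4$ also tend to $0$. So $\max_t|Z_t|$, $\sum_t|Z_t|^3$ and the martingale $\sum_t(Z_t^2-Y_t)$ are all $o_P(1)$. Expanding $\sum_t\ln(1+Z_t)$ proves the second claim. ∎

**Proof of Theorem 3.4.** We show that $n^{-1/4}e^{R_n(\mathcal F_p)}$ converges to
$$\int_0^\infty E\sqrt{\frac{J_\gamma}{2\pi}}\,d\gamma=\frac1{2\sqrt\pi}\,E\int_0^\infty\gamma^{-1/2}\min\Big\{1,\frac{\sqrt\tau}\gamma\Big\}\,d\gamma=\frac2{\sqrt\pi}E\tau^{1/4}.$$

*Upper bound.* Sum (7) over all sequences and substitute $\varepsilon=\gamma/\sqrt n$. This gives
$$e^{R_n(\mathcal F_p)}\le1+\frac12\int_0^{1/2}E|D_n|\,d\varepsilon=1+\frac{n^{1/4}}2\int_0^{\sqrt n/2}E|S_n|\,d\gamma .$$
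By (5), $ES_n^2\le\frac8\gamma\min\{1,2H(p)/\gamma^2\}$. So $S_n$ is uniformly integrable, and Lemma 3.7 yields $\frac12E|S_n|\to E\sqrt{J_\gamma/(2\pi)}$. The square root of the same bound is integrable in $\gamma$, so dominated convergence applies.

*Lower bound.* Fix $0<\gamma_0<\gamma_1$, a mesh $h>0$ and an integer $w\ge1$. Let $P_i$ be the model with constant step size $ih\sigma$. Call $i$ *admissible* if this step size lies in $[\gamma_0/\sqrt n,\gamma_1/\sqrt n]$. Let $\hat\imath$ be an admissible index that minimizes $V$ on $x_{1:n}$. For admissible $i$ define
$$A_i=\big\{|\hat\imath-i|\le w\big\}\cap\big\{P_i(x_{1:n})>P_j(x_{1:n})\text{ whenever }0<|j-i|\le2w\big\}.$$
These events are disjoint.

Let $b=\frac12\min\{p,1-p\}$ and let $\theta$ be small. If $|p_t-p|\le b$ during the first $\lceil\theta n/b^2\rceil$ steps, then $V\ge\theta n$. By Doob's inequality this fails with probability $O(\theta)$ for large $n$. Summing Lemma 3.6 over the admissible $j$ with $|j-i|>w$ gives
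$$P_i(|\hat\imath-i|>w)=O\big(\theta+(\theta^2h^2w)^{-1}\big),$$
with constants that depend only on $p,\gamma_0,\gamma_1$.

Suppose $ih\sigma\sqrt n\to\gamma$. By Lemma 3.7, the second event in $A_i$ has probability at least $\Pr(|\zeta|<h\sqrt{J_\gamma}/2)-o(1)$. There are $n^{1/4}/h$ indices per unit of $\gamma$. Apply (1) and Fatou's lemma, then let $w\to\infty$ and afterwards $\theta\to0$. We obtain
$$\liminf_{n\to\infty}\,n^{-1/4}e^{R_n(\mathcal F_p)}\ge\int_{\gamma_0}^{\gamma_1}\frac1h\Pr\Big(|\zeta|<\frac{h\sqrt{J_\gamma}}2\Big)\,d\gamma .$$
As $h\to0$, the integrand converges boundedly to $E\sqrt{J_\gamma/(2\pi)}$. Finally let $\gamma_0\to0$ and $\gamma_1\to\infty$. ∎

## 4 Redundancy Analysis for a Varying Smoothing Rate

**Third Main Result.** All three rate sequences proposed in [8] are non-decreasing. We now compete with every such sequence and every initial probability.

**Theorem 4.1.** *We have*
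$$R_n(\mathcal M)=\Theta(n^{1/5})\qquad\text{and}\qquad\bar R_n(\mathcal M)=\Theta(n^{1/6}).$$
*For each $n$, one model attains both upper bounds. The lower bounds hold even if $p=\frac12$ is given.*

The exponents arise as follows. Over $m$ letters, about $\exp((ma)^{1/3})$ monotone sequences with step sizes near $a$ can be told apart. The source avoids absorption for this long with probability about $\exp(-ma^2)$. Expected redundancy only sees typical sequences, which requires $na^2\lesssim1$ and gives $n^{1/6}$. Worst-case redundancy also sees rare survivors, and $(na)^{1/3}-na^2$ has a maximum of order $n^{1/5}$.

A sudden drop in the step size freezes the current prediction error, so we treat each range $[a,2a]$ separately. The same effect shows that [8, Theorem 3.1] needs a further hypothesis on the rates. For $p=\frac12$, $\alpha_1=0.6$ and $\alpha_2$ close to $1$, the sequence $100$ has probability about $0.045$, whereas the claimed worst case $001$ has probability about $0.105$. We do not use that theorem.

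The upper bound rests on three lemmas. The first bounds a single likelihood ratio with complex step sizes.

**Lemma 4.2.** *There is an absolute $\eta_0>0$ such that, under the hypotheses of Lemma 3.5 with $\eta\le\eta_0$,*
$$E\,\Big|\frac{P_{\varepsilon+\Delta}(x_{1:m})}{P_\varepsilon(x_{1:m})}\Big|^{32}\le\exp\Big(\frac Ca\sum_{t\le m}|\Delta_t|^2+Cm\eta^{64}\Big).$$

**Proof.** We have $|1+Z|^{64}\le1+64\operatorname{Re}Z+C_1(|Z|^2+|Z|^{64})$ for an absolute $C_1$. So Lemma 3.5 gives $E_t|1+Z_t|^{64}\le\exp(C_1Y_t+C\eta^{64})$. Iterating this and applying the Cauchy–Schwarz inequality yields
$$E\prod_{t\le m}|1+Z_t|^{32}\le e^{Cm\eta^{64}}\Big(E\exp\Big(C_1\sum_{t\le m}Y_t\Big)\Big)^{1/2}.\tag{10}$$

*One step of $Y_t$.* Put $c_t=1-\varepsilon_t-\Delta_t$ and $U_t=Y_{t+1}-\kappa_tY_t$. By (2) and (8),
$$Y_{t+1}=\frac{|c_td_t+\Delta_t\xi_t|^2}{(1-\varepsilon_t)(v_t+\varepsilon_t\xi_t^2)}.$$
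The numerator is at most $(|c_td_t|^2/v_t+|\Delta_t|^2/\varepsilon_t)(v_t+\varepsilon_t\xi_t^2)$, so $U_t\le2\eta^2a$. If we instead drop $\varepsilon_t\xi_t^2$ from the denominator, we get $U_t\le U'+U''$, where
$$U'=\frac{2\operatorname{Re}(\overline{c_td_t}\,\Delta_t)\,\xi_t}{(1-\varepsilon_t)v_t},\qquad U''=\frac{|\Delta_t|^2\xi_t^2}{(1-\varepsilon_t)v_t}\ge0.$$
Here $E_tU'=0$, $E_tU'^2\le16|\Delta_t|^2Y_t$ and $E_tU''\le2|\Delta_t|^2$.

*Exponential moment.* Let $\lambda=4C_1$ and require $\eta_0^2\le1/(64\lambda)$, so that $\lambda U_t/a\le1$. The function $z\mapsto e^{\min\{z,1\}}$ is non-decreasing, has Lipschitz constant $e$, and is at most $1+z+z^2$. Therefore
$$E_te^{\lambda U_t/a}\le1+\frac{\lambda^2}{a^2}E_tU'^2+\frac{e\lambda}aE_tU''\le\exp\Big(\frac\lambda4Y_t+\frac{6\lambda}a|\Delta_t|^2\Big).$$
Since $Y_1=0$ and $\kappa_t\le1-\frac a2$, we have $\sum_{t\le m}U_t\ge\frac a2\sum_{t\le m}Y_t$. Iterating the last display thus gives
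$$E\exp\Big(\frac\lambda4\sum_{t\le m}Y_t\Big)\le\exp\Big(\frac{6\lambda}a\sum_{t\le m}|\Delta_t|^2\Big).$$
Insert this into (10). ∎

The second lemma turns a bound at each complex point into a bound on the supremum over monotone real points. It combines Cauchy's estimate with the dyadic decomposition of Rademacher and Menshov. We write $\|F\|_{32}=(E|F|^{32})^{1/32}$.

**Lemma 4.3.** *Partition $[1,m]$ into intervals $\mathcal I_1,\dots,\mathcal I_K$ with $|\mathcal I_k|\le2^{l_k}$, and define*
$$\|z\|_{(k)}=\Big(2^{-l_k}\sum_{t\in\mathcal I_k}|z_t|^{16}\Big)^{1/16}.$$
*Let $\mathcal Z$ be the set of $z\in[0,1]^m$ that are non-increasing on each interval. Let $f$ be a random polynomial on $\mathbb C^m$ over a finite probability space. If $\|f(z)\|_{32}\le A$ whenever $\|z\|_{(k)}\le256$ for all $k$, then*
$$\Big\|\sup_{z\in\mathcal Z}|f(z)|\Big\|_{32}\le2^KA.$$

**Proof.** We allow $f$ to take values in a complex Banach space with norm $|\cdot|$, and we use induction on $K$.

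*Base: $K=1$.* Write $f(z)=\sum_{s\ge0}f_s(z,\dots,z)$ with $f_s$ symmetric and $s$-linear. Cauchy's estimate gives $\|f_s(z,\dots,z)\|_{32}\le A(\|z\|_{(1)}/256)^s$. The polarization formula loses a factor of at most $s^s/s!\le e^s$, so
$$\|f_s(z^1,\dots,z^s)\|_{32}\le A\,(e/256)^s\prod_i\|z^i\|_{(1)}.$$

For $0\le j\le l_1$, cut the interval from the left into pieces of length $2^{l_1-j}$, the last of which may be shorter. There are at most $2^j$ such *pieces of depth $j$*, and their indicators have norm at most $2^{-j/16}$.

Each $z\in\mathcal Z$ is a convex combination of indicators of initial segments, including the empty one. Each initial segment is a disjoint union of at most one piece per depth. By multilinearity,
$$\sup_{z\in\mathcal Z}|f_s(z,\dots,z)|\le\sum_{j_1,\dots,j_s}\ \max_{\mathcal J_i\text{ of depth }j_i}|f_s(1_{\mathcal J_1},\dots,1_{\mathcal J_s})|.$$
The norm $\|\cdot\|_{32}$ of a maximum of $N$ variables is at most $N^{1/32}$ times their largest norm. So the right-hand side has norm at most
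$$A\Big(\frac e{256}\sum_{j\ge0}2^{j/32-j/16}\Big)^s\le A\Big(\frac{47e}{256}\Big)^s\le A\,2^{-s}.$$
Summing over $s$ gives $2A$.

*Step: $K>1$.* View $f$ as a polynomial in the variables of $\mathcal I_1$. Its values are continuous functions of the remaining monotone variables, with the supremum norm. By the induction hypothesis it satisfies the assumption with $2^{K-1}A$ in place of $A$. Now apply the base case. ∎

Let $\mathcal M_a$ consist of the models in $\mathcal M$ whose step sizes all lie in $[a,2a]$. Let $\mathcal A_1=\{0,1\}$. For $m\ge2$, let $\mathcal A_m$ be the set of sequences of length $m$ whose last two letters differ.

**Lemma 4.4.** *For all sufficiently large $n$, all $m\le n$ and all $a\le\frac14$,*
$$\ln\sum_{x\in\mathcal A_m}\sup_{P\in\mathcal M_a}P(x)\le C(ma)^{1/3}-\tfrac12ma^2+Cn^{1/8}\ln n .$$

**Proof.** The case $m=1$ is trivial. For $m\ge2$ we divide $\mathcal M_a$ into cells.

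*Initial probability.* Round $p$ towards $\frac12$ to a multiple $q$ of $\frac1{4n}$. The probability of either letter under $p$ is at most $1+\frac1n$ times its probability under $q$. The update preserves this property, so $P_{\varepsilon,p}\le eP_{\varepsilon,q}$. At the cost of a factor $4en$ we may fix the initial probability $q$.

*Partition.* We use the adaptive subdivision of Birman and Solomjak [1]. An interval of level $l$ is a non-empty set $(i2^l,(i+1)2^l]\cap[1,m]$. Put
$$\bar l=\lceil\log_2m\rceil,\qquad M_l=\big\lceil\max\{\sqrt{a2^l},\,n^{1/8}\}\big\rceil,\qquad\delta_l=a/M_l.$$
Start with $[1,m]$ at level $\bar l$. Split an interval of level $l$ into its subintervals of level $l-1$ whenever the step size varies on it by more than $\delta_l$.

The total variation of the step sizes is at most $a$, so at most $M_l$ intervals of level $l$ are split. The resulting tree therefore has $K_l\le\min\{2^{\bar l-l},4M_l\}$ nodes of level $l$. Define
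$$K=\sum_{l=0}^{\bar l}\min\Big\{M_l,\sqrt{2^{\bar l-l}M_l}\Big\}.$$
Then $\sum_lK_l\le4K$ and $\sum_l\sqrt{K_lM_l}\le2K$.

A level with $\sqrt{a2^l}\le n^{1/8}$ contributes at most $2n^{1/8}$ to $K$. Any other level contributes at most $2\min\{y^{1/2},(ma)^{1/2}y^{-1/4}\}$, where $y=a2^l$. Summing two geometric series gives
$$K\le C(ma)^{1/3}+Cn^{1/8}\ln n.\tag{11}$$

*Counting cells.* On a leaf of level $l$, let $\bar\varepsilon_t$ be the largest number $a+j\delta_l$, $0\le j\le M_l$, that does not exceed any step size on the leaf. Then $\varepsilon_t=\bar\varepsilon_t+2\delta_lz_t$, where $z_t\in[0,1]$ is non-increasing on the leaf. A *cell* consists of all models with the same tree and the same $\bar\varepsilon$.

One bit per node describes the tree, so there are at most $2^{4K}$ trees. The values of $\bar\varepsilon$ are monotone along the leaves of level $l$. They can thus be chosen in at most $\binom{K_l+M_l}{K_l}\le4^{\sqrt{K_lM_l}}$ ways. Altogether there are at most $e^{CK}$ cells.

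*One cell.* Let $f(z)=P_{\bar\varepsilon+\Delta,q}/P_{\bar\varepsilon,q}$, where $\Delta_t=2\delta_lz_t$ on leaves of level $l$. Take expectations under $P_{\bar\varepsilon,q}$. Suppose that $z\in\mathbb C^m$ has norm at most $256$ on each leaf, in the sense of Lemma 4.3. On a leaf of level $l$ we then have
$$|\Delta_t|\le512\,\delta_l2^{l/16}\le Cn^{-1/16}a,\qquad\sum_t|\Delta_t|^2\le512^2\,\delta_l^22^l\le Ca.$$
Lemma 4.2 gives $\|f(z)\|_{32}\le e^{CK}$, and Lemma 4.3 gives $\|\sup_{\mathcal Z}|f|\|_{32}\le e^{CK}$.

By the Cauchy–Schwarz inequality, the cell contributes at most $e^{CK}P_{\bar\varepsilon,q}(\mathcal A_m)^{1/2}$ to the sum. By (2),
$$P_{\bar\varepsilon,q}(\mathcal A_m)=2(1-\bar\varepsilon_{m-1})Ev_{m-1}\le\tfrac12(1-a^2)^{m-2}\le e^{-ma^2}.$$
Summing over the cells and using (11) proves the lemma. ∎

**Proof of Theorem 4.1.** Let $n$ be large.

*The model.* Put $a_i=2^{-i}$ for $2\le i\le\lceil2\log_2n\rceil$. For $P\in\mathcal M$, let *epoch $i$* be the interval of times $t\le n$ with $\varepsilon_t\in(a_i,2a_i]$. Given the past, the letters of epoch $i$ follow a model in $\mathcal M_{a_i}$.

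The remaining times form a *final epoch*, in which $\varepsilon_t\le n^{-2}$. There the prediction stays within $2/n$ of a single multiple of $1/n$. So the sum (1) for the final epoch is at most $(n+1)(1+4/n)^n=O(n)$.

For a non-empty epoch $i$, let $m_i$ be the position within the epoch at which its last run begins. Its first $m_i$ letters lie in $\mathcal A_{m_i}$ and determine the others. We describe $x_{1:n}$ in three parts:

1. The epoch boundaries and the numbers $m_i$, using $O(\ln^2n)$ nats.
2. The first $m_i$ letters of each epoch, using the distribution on $\mathcal A_{m_i}$ proportional to $\sup_{P'\in\mathcal M_{a_i}}P'$.
3. The final epoch, using its normalized maximum likelihood distribution.

Let $Q(x_{1:n})$ be proportional to the total probability of all descriptions of $x_{1:n}$. This model does not depend on $P$. A prefix of an epoch is at least as probable as the whole epoch, so Lemma 4.4 gives, for all $P\in\mathcal M$ and all $x_{1:n}$,
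$$\ln\frac{P(x_{1:n})}{Q(x_{1:n})}\le\sum_i\Big[C(m_ia_i)^{1/3}-\tfrac12m_ia_i^2\Big]+O(n^{1/8}\ln^2n).\tag{12}$$

*Worst-case upper bound.* Maximizing over $m_i\le n$ bounds term $i$ by $C\min\{(na_i)^{1/3},a_i^{-1/2}\}$. These bounds decay geometrically on both sides of $a_i=n^{-2/5}$. Their sum is $O(n^{1/5})$.

*Expected upper bound.* The number $m_i-1$ counts the times $t$ in epoch $i$ such that the letters from $t$ to the end of the epoch are not all equal. For this to happen, the letter that is less probable at time $t$ must still occur. Its probability is at most $2v_t$ at first, and it is multiplied by at most $1-a_i$ in every step until it occurs. Given the past, the event thus has probability at most
$$\min\Big\{1,\frac{2v_t}{a_i}\Big\}\le\frac{5v_t}{2a_i+v_t}\le5\rho_t.$$
By (4), $Em_i\le1+10a_i^{-2}\ln2\le8a_i^{-2}$. By Jensen's inequality, term $i$ of (12) has mean at most $C\min\{na_i,1/a_i\}^{1/3}$. These bounds sum to $O(n^{1/6})$.

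*A family for the lower bounds.* Take $p=\frac12$ and $K$ consecutive blocks of length $L=\lfloor n/K\rfloor$. In block $k$ use one of the $M$ constant step sizes
$$2a-\big((k-1)M+j\big)\frac a{KM},\qquad1\le j\le M.$$
Keep the last step size for any remaining letters. Every choice gives a model in $\mathcal M_a$.

Call a block *calm* if $p_t\in[\frac18,\frac78]$ throughout it. Then $V\ge L/64$ on the block. Call a block *identified* if its true step size is the unique minimizer of $V$ among the $M$ candidates, all started from the true prediction at the beginning of the block. Lemma 3.6 gives, conditionally on the past,
$$\Pr(\text{calm and not identified})\le\frac{CM^3K^2}{La}.\tag{13}$$

*Expected lower bound.* Let $M=2$, $a=1/(8\sqrt n)$ and $K=\lfloor cn^{1/6}\rfloor$, with $c$ so small that (13) is at most $\frac18$. By Doob's inequality, all blocks are calm except with probability at most $(8/3)^2na^2<\frac18$.

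Choose the $K$ candidates independently and uniformly. Given the sequence and the earlier choices, least squares recovers each choice with error probability at most $\frac14$. By the chain rule and Fano's inequality, the mutual information is at least $K(\ln2-H(\frac14))=\Omega(n^{1/6})$.

*Worst-case lower bound.* Let $a=\sqrt{c_0/L}$, with $c_0\le\frac1{12}$ to be chosen. Consider a block with step size $\varepsilon$ whose initial prediction lies in $[\frac14,\frac34]$. Let $F$ be the change of the prediction over the block.

We have $EF=0$. By (2), $EF^2\ge L\varepsilon^2/8$, and by Azuma's inequality $EF^4\le C(L\varepsilon^2)^2$. Hölder's inequality then shows that each sign of $F$ has probability at least
$$\frac{(E|F|)^2}{4EF^2}\ge\frac{(EF^2)^2}{4EF^4}\ge2c_1,$$
where $c_1>0$ is absolute. Put $c_0=c_1/64$. By Doob's inequality, the prediction moves by more than $\frac18$ during the block with probability at most $64La^2=c_1$. Consider the sign of $F$ that points towards $\frac12$. We see that with probability at least $c_1$ the block is calm and ends in $[\frac14,\frac34]$.

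Let $M=\lceil4/c_1\rceil$ and $K=\lfloor cn^{1/5}\rfloor$. The bound (13) is $O(K^{5/2}n^{-1/2})$, which is at most $c_1/2$ for small $c$. For each of the $M^K$ models, consider the event that every block is identified and ends in $[\frac14,\frac34]$. Under that model the event has probability at least $(c_1/2)^K$.

The events of different models are disjoint. Indeed, at the first block where two models differ they start from the same prediction, and only one candidate can be the unique minimizer. By (1),
$$e^{R_n(\mathcal M)}\ge(Mc_1/2)^K\ge2^K.$$
Hence $R_n(\mathcal M)=\Omega(n^{1/5})$. ∎

## 5 Conclusion

Smoothing rates are cheaper to learn than a count of parameters suggests. A fixed rate from a range bounded away from $1$ costs a constant, and an unrestricted one costs $\frac14\ln n+O(1)$. Mixing over the rates attains neither bound. A whole non-decreasing rate sequence costs $\Theta(n^{1/5})$ in the worst case and $\Theta(n^{1/6})$ in expectation. All of these costs are of lower order than the $\sqrt n$ terms that the rates in [8] were tuned to control.

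Our results concern code length, and we do not claim that the models are fast. The model of Theorem 3.1 evaluates a one-dimensional integral for each candidate letter, and the other models use normalized maximum likelihood. It remains open whether the same bounds can be reached in constant time per letter. The leading constants in Theorem 4.1 and the dependence on the alphabet size are also open.
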